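\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{proposition}[thm]{Proposition}
\newtheorem{property}[thm]{Property}
\newtheorem{claim}[thm]{Claim}
\renewcommand{\labelenumi}{(\roman{enumi})}

\title{Beyond One Half for the Two-Stack TSP}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
2STSP asks for a pickup tour and a delivery tour that can be served with two LIFO stacks. For symmetric distances, the best known standard ratios for Max2STSP, Max2STSP12 and Min2STSP12 are $1/2$, $3/4$ and $3/2$. We improve them to $17/30$, $47/60$ and $43/30$ by a deterministic polynomial-time algorithm, even when each stack holds only $\lceil n/2\rceil$ of the $n$ items. We also approximate asymmetric Max2STSP with unlimited capacities within $1/2-\varepsilon$, for every fixed $\varepsilon>0$.
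\end{abstract}

\section{Introduction}

The \emph{multiple Stack Traveling Salesman Problem}, STSP, comes from freight transportation \cite{PM09}. A vehicle collects $n$ items in one city and pushes each of them into a row of a container. The container travels unopened to a second city, where the items are delivered. Only the last item of a row is accessible, so the two routes cannot be planned separately. We study the case of two rows, 2STSP.

An instance consists of two nonnegative integer distances $d^A,d^B$ on the complete graph with vertices $0,1,\dots,n$. Vertex $0$ is the depot, and $[n]=\{1,\dots,n\}$ is the set of \emph{items}. We read the delivery tour backwards. Accordingly, a \emph{layout} of a set of items consists of two linear orders, the $A$-order and the $B$-order, and a partition into two \emph{stacks}, such that the two orders agree on each stack. A solution is a layout of $[n]$. For $\alpha\in\{A,B\}$, closing the $\alpha$-order through the depot gives a tour, which is measured with $d^\alpha$. The value of the solution is the sum of the two lengths, and $OPT$ is the optimum value.

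The prefixes Max and Min indicate the goal, and the suffix 12 restricts the distances to $\{1,2\}$. Unless stated otherwise, distances are symmetric, stacks have unlimited capacity, and the goal is to maximize. We prove the ratios $17/30$, $47/60$ and $43/30$ for Max2STSP, Max2STSP12 and Min2STSP12 (Theorem~\ref{thm-main}), and $1/2-\varepsilon$ for asymmetric Max2STSP (Theorem~\ref{thm-asym}). The running times are polynomials of very large degree.

An \emph{$\alpha$-edge} $e$ is a pair of items $\{u,v\}$ with a label $\alpha\in\{A,B\}$. Its weight is $d(e)=d^\alpha(u,v)$. An edge set $F$ is viewed as a multigraph. We write $F^\alpha$ for its $\alpha$-edges, $F[U]$ for its edges with both ends in $U$, and $d(F)$ for its weight. A \emph{chain} is an elementary path, possibly a single item. When $F^\alpha$ is a disjoint union of chains, we call them the \emph{$\alpha$-chains} of $F$. A layout \emph{realizes} $F$ if the ends of every $\alpha$-edge of $F$ are consecutive in the $\alpha$-order. If such a layout exists, $F$ is \emph{consistent}.

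\section{Preliminaries}

The complexity of STSP is studied in \cite{TWC09}. Toulouse \cite{T10} obtained the ratios $1/2$, $3/4$ and $3/2$ by realizing one optimum matching from each network. Alfandari and Toulouse \cite{AT21} obtained the same ratios, up to $o(1)$, for stacks of capacity $\lceil n/2\rceil$. For asymmetric distances, both papers turn a ratio $\rho$ for the maximum TSP into $\rho/2$, and the value given in \cite{AT21} is $3/8$. We know of no later improvement for these problems.

We use the following immediate property, and one theorem on planar graphs.

\begin{property}\label{pty-basic}
If a layout realizes $F$, its restriction to $U$ realizes $F[U]$. Layouts of disjoint sets may be concatenated, after exchanging the two stacks in any of them, and the result realizes all the edges that they realize.
\end{property}

\begin{thm}[Klein, Plotkin and Rao \cite{KPR93}]\label{thm-kpr}
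There is a constant $C$ with the following property. Given $\varepsilon\in(0,1)$ and a planar graph $G$ with nonnegative edge weights, one can delete in polynomial time at most a fraction $\varepsilon$ of the edge weight, so that any two vertices that remain connected are joined in $G$ by a path of at most $C/\varepsilon$ edges.
\end{thm}

Several ideas below come from elsewhere. A pair of orders that forms a layout is a $321$-avoiding permutation. In that language, the planarity used in Proposition~\ref{prop-pieces} is known (see \cite{BKM21}), and the construction in Proposition~\ref{prop-unicyclic} follows the usual staircase decomposition (see \cite{JK17}). Drawing sets at a uniform rate, each of which takes the items that are still free, is modelled on the rounding of Kleinberg and Tardos \cite{KT02}. Time-dependent coefficients in the objective appear in \cite{F21}. The use of basic solutions to keep a distribution small is due to Buchbinder and Feldman \cite{BF18}.

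\section{A first look at two-stack solutions}

The analyses of \cite{T10,AT21} bound $OPT$ by considering each tour on its own. The sum of the two TSP optima cannot certify any constant ratio above $1/2$.

\begin{proposition}\label{prop-barrier}
For every $\varepsilon\in(0,1)$ and all large $n$, there is an instance in which the two maximum tours have total length $2(n-1)$, whereas $OPT\le(1+\varepsilon)n$.
\end{proposition}
\begin{proof}
Let $d^A$ be $1$ on a fixed Hamiltonian chain of $[n]$, let $d^B$ be $1$ on a uniformly random one, and let all other distances be $0$. An order that uses exactly $n-a$ edges of a chain is obtained by cutting the chain into $a$ parts, then orienting and permuting them. There are at most $4^na!$ ways to do so. Once such choices are fixed for both chains, the relative permutation of the two orders is uniform. At most $4^n$ permutations split into two increasing subsequences. A value $2n-a-b>(1+\varepsilon)n$ forces $a!\,b!\le\lfloor(1-\varepsilon)n\rfloor!$. So a solution of such value exists with probability at most $n^2\,64^n\lfloor(1-\varepsilon)n\rfloor!/n!$, which tends to $0$.
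\end{proof}

We must therefore use the fact that the two tours of an optimum solution fit together. For $\varepsilon\in(0,1)$, put $\kappa=5^{\lceil C/\varepsilon\rceil}$.

\begin{proposition}\label{prop-pieces}
Every consistent set $F$ has a subset of weight at least $(1-\varepsilon)d(F)$ whose connected components have at most $\kappa$ items each. It can be found in polynomial time.
\end{proposition}
\begin{proof}
Take a layout that realizes $F$. Place its two stacks, in order, on two opposite vertical lines of a cylinder. Draw the $A$-edges on one half of the cylinder and the $B$-edges on the other. Two consecutive items of the $\alpha$-order are either neighbours on one line or on different lines. Since this order moves upwards on both lines, no two $\alpha$-edges cross. Thus $F$ is planar, and its degrees are at most $4$. Merge parallel edges, adding their weights, and apply Theorem~\ref{thm-kpr}.
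\end{proof}

The depot edges may be heavy, and we deal with them by enumeration. A \emph{frame} is a pair $(L^-,L^+)$ of layouts of two disjoint, possibly empty, sets with at most $4\kappa$ items in total. Its \emph{value} $g$ is the weight of the edges realized by $L^-$ and $L^+$, plus the distances from the depot to the first item of each order of $L^-$, plus those from the last item of each order of $L^+$ to the depot. We write $V$ for the set of items outside the frame. If a layout $L$ of $V$ realizes $F$, then $L^-LL^+$ is a solution of value at least $g+d(F)$.

\begin{proposition}\label{prop-frame}
For $n\ge2$, there are a frame and a consistent set $O$ on $V$, with components of at most $\kappa$ items, such that $\frac32g+d(O)\ge(1-\varepsilon)OPT$.
\end{proposition}
\begin{proof}
Take an optimum layout. Let $u^\alpha\ne v^\alpha$ be the first and last items of its $\alpha$-order, and let $D$ be the weight of its four depot edges. Apply Proposition~\ref{prop-pieces} to the edges it realizes. Let $W$ be the union of the resulting components that contain $u^A,u^B,v^A$ or $v^B$. Let $I$ be the weight of these components, and let $O$ consist of the other components. Then $D+I+d(O)\ge(1-\varepsilon)OPT$.

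We give three frames on $W$. The first two use the optimum layout restricted to $W$, once as $L^-$ and once as $L^+$. Their values add up to at least $2I+D$.

For the third, exchange the names $u^B$ and $v^B$ if $u^A=v^B$ or $u^B=v^A$. This makes $\{u^A,u^B\}$ and $\{v^A,v^B\}$ disjoint, and by symmetry it does not change $D$. Any two orders on at most two items form a layout. We may thus start the $\alpha$-order of $L^-$ with $u^\alpha$ and end that of $L^+$ with $v^\alpha$, appending the rest of $W$ to $L^-$. This frame has value at least $D$. The best of the three has $g\ge\frac23(D+I)$.
\end{proof}

\section{A packing and repair algorithm for the symmetric 2STSP}

The algorithm starts from two matchings, and repeatedly sets aside a small consistent piece. Each piece destroys some matching edges, and in the worst case the gain only equals the loss. The improvement comes from replacing the destroyed edges. For this we need a class of consistent sets that is wider than pairs of matchings.

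\begin{proposition}\label{prop-unicyclic}
Suppose that each of $F^A,F^B$ is a disjoint union of chains, and that every component of $F$ contains at most one cycle, where two parallel edges count as a cycle. Then $F$ is consistent, and a layout can be built in polynomial time.
\end{proposition}
\begin{proof}
By Property~\ref{pty-basic}, we may assume that $F$ is connected. Every item lies on one $A$-chain and one $B$-chain. We \emph{lay} these chains successively: a laid $\alpha$-chain is realized on an interval of the $\alpha$-order, and the items placed so far are those of the laid chains. The union of the laid chains will be connected, and will contain the cycle of $F$ if there is one. Hence an $\alpha$-chain that is not yet laid contains at most one placed item. We call such an item \emph{$\alpha$-open}.

\emph{Growth step.} Suppose that the $\alpha$-order ends with a block $R$ of $\alpha$-open items, all in one stack. In the $\alpha$-order, replace each item of $R$ by its $\alpha$-chain. Put the new items, in the resulting order, on top of the other stack and at the end of the other order. They follow all old items of their stack in both orders, so we still have a layout. No laid chain is split. The new items are open for the other label, and form a final block of the other order within one stack. The step can therefore be repeated until no new item appears. We call this \emph{growing from $R$}. The mirror operation applies to an initial block.

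If $F$ is a tree, put one $A$-chain into one stack, in the same order for $A$ and $B$. All its items are $B$-open, and we grow from them.

Otherwise, the cycle uses both labels. Number it $c_1,\dots,c_\ell$, starting with an $A$-edge from $c_1$ to $c_2$ and ending with a $B$-edge from $c_\ell$ to $c_1$. As there is no other cycle, a chain that meets the cycle does so in a subpath of it, and two such chains share no item outside the cycle. Orient these chains along the cycle and concatenate them. The $A$-chains give a sequence $X\,c_1\,P$ and the $B$-chains give a sequence $Q\,c_1\,Y$, where both $P$ and $Q$ contain $c_2,\dots,c_\ell$ in this order. Let $P',Q'$ be $P,Q$ without these items. All the chains that meet the cycle are laid by the layout
\[
\begin{array}{ll@{\qquad}ll}
A\text{-order:}& Q'\,X\,c_1\,P\,Y, & \text{first stack:}& Q'\,c_1\,P',\\
B\text{-order:}& X\,Q\,c_1\,Y\,P', & \text{second stack:}& X\,c_2\cdots c_\ell\,Y.
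\end{array}
\]
The $A$-open items are those of $Y$ and $Q'$, and the $B$-open items are those of $X$ and $P'$. Apply one growth step to $Y$. Together with $P'$, the new items form a final block of $B$-open items in the first stack, and we grow from this block. Nothing has changed before $c_1$ in either order, so we can treat $X$ and $Q'$ by the mirror operations.

In both cases no open item remains. By connectivity, all chains are laid.
\end{proof}

Fix a frame. Let $M^\alpha$ be a maximum weight matching of $\alpha$-edges on $V$, and let $M=M^A\cup M^B$. The components of $M$ are chains and even cycles. So there is a partition $(V^A,V^B)$ of $V$ such that every edge of $M$ has one end in each part.

A \emph{reserve} on $U\subseteq V$ is an edge set $Z$ on $U$ such that, for each $\alpha$, $Z^\alpha$ is a disjoint union of chains, each containing at most one item outside $V^\alpha$. For instance, $M$ is a reserve on $V$.

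\emph{Every reserve is consistent.} Indeed, direct each $\alpha$-chain towards its item outside $V^\alpha$, or towards one of its ends if it has no such item. An item of $V^\alpha$ is then the tail of at most one $\alpha$-arc, and of no arc with the other label. A component thus has no more edges than items, and Proposition~\ref{prop-unicyclic} applies.

Now let $O$ be a consistent set on $V$ with components of at most $\kappa$ items. Direct its edges along the orders of a layout that realizes it. Let $O'$ consist of its $A$-arcs with tail in $V^A$ and its $B$-arcs with tail in $V^B$. The next statement shows how to repair a reserve with edges of $O'$.

\begin{proposition}\label{prop-repair}
Let $Z$ be a reserve on $U$, let $\mathcal K$ be the partition of $U$ into the components of $O[U]$, and let $\omega$ be any nonnegative weight on the edges. For each $K\in\mathcal K$, there are a reserve $Z_K$ on $U\setminus K$ and a reserve $Z'_K$ on $U$, each differing from $Z$ in at most $18\kappa^2$ edges, such that
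\begin{equation}\label{eq-repair}
\sum_{K\in\mathcal K}\bigl(\omega(Z_K)+\omega(Z'_K)-2\omega(Z)\bigr)\ \ge\
\omega(O'[U])-2\,\omega(Z\cap M)-\tfrac72\,\omega(Z\setminus M).
\end{equation}
\end{proposition}
\begin{proof}
We call the sets of $\mathcal K$ \emph{classes}. Each class $K$ gives two \emph{moves}: its \emph{removal}, which produces $Z_K$, and its \emph{idle move}, which produces $Z'_K$. Every move starts from $Z$. The definition of a reserve treats the two labels separately, so we fix $\alpha$ and consider $\alpha$-edges only.

Let $T=U\cap V^\alpha$ and $H=U\setminus T$, and direct the $\alpha$-chains of $Z$ as above. Then:
\begin{quote}
$(*)$ An item of $T$ has in-degree and out-degree at most $1$. An item of $H$ has in-degree at most $2$ and out-degree $0$.
\end{quote}
The arcs that belong to $M$ have their heads in $H$, and these heads are distinct. For every item $u$, fix an arc $\mathrm{in}(u)$ of $Z^\alpha\setminus M$ that enters $u$, if there is one. For $v\in T$, let $\varphi(v)$ be the head of the $\alpha$-arc of $O'[U]$ that leaves $v$, if there is one. The partial map $\varphi$ is injective, has no cycle, and preserves classes. Terms that refer to a missing arc are taken to be $0$.

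Each $v\in T$ is declared \emph{active} in exactly one move. Follow the arcs of $Z^\alpha$ from $v$. If this walk leaves the class of $v$, and $K$ is the first other class that it enters, then $v$ is active in the removal of $K$. Otherwise, $v$ is active in the idle move of its own class. In any move:
\begin{itemize}
\item[(a)] If $v$ is active, then neither $v$ nor $\varphi(v)$ is removed.
\item[(b)] If an arc of $Z^\alpha$ lies within one class and its head is active, then so is its tail.
\item[(c)] At most $2\kappa^2$ items are active. This is clear for an idle move. In the removal of $K$, each active item shares its class with the tail of one of the at most $2\kappa$ arcs entering $K$.
\end{itemize}
A move has three stages.

\emph{Stage 1.} Delete the arcs whose tail is removed or active. This includes all arcs that meet the removed class. Each arc is deleted in two moves, so the total cost is $2\omega(Z^\alpha)$.

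\emph{Stage 2.} For each active $v$ with $\varphi(v)$ defined, delete $\mathrm{in}(\varphi(v))$ if it is still present, and add the \emph{new} arc $(v,\varphi(v))$. We pay $\omega(\mathrm{in}(\varphi(v)))$ even if this arc was already deleted in Stage~1. Over all moves, every $\alpha$-arc of $O'[U]$ is added once. Since $\varphi$ is injective, we pay at most $\omega(Z^\alpha\setminus M)$.

Condition $(*)$ still holds: an item receives at most one new arc, and if its in-degree in $Z^\alpha$ was the maximum allowed, it has lost an old one. Hence each component is now either a directed cycle within $T$, or a chain directed towards a single sink. In a chain, only the sink can belong to $H$.

\emph{Stage 3.} It remains to break the cycles. For an arc $f=(u,u')$ of $Z^\alpha\setminus M$, let $f^+$ be the arc of $Z^\alpha\setminus M$ that leaves $u'$, if there is one. Put
\[
\mu(f)=\min\{\omega(f),\omega(f^+)\},\qquad
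\delta(f)=\max\{0,\ \omega(f)-\omega(\mathrm{in}(u))\}=\omega(f)-\mu(\mathrm{in}(u)).
\]
The terms $\mu$ cancel along the chains, so that
\begin{equation}\label{eq-telescope}
\sum_{f\in Z^\alpha\setminus M}\bigl(\delta(f)+\mu(f)\bigr)=\omega(Z^\alpha\setminus M).
\end{equation}
Every cycle contains both old and new arcs. None of them is in $M$, as the cycle lies within $T$. A \emph{segment} is a maximal run of old arcs on a cycle. Let $f=(u,u')$ be the first arc of a segment. We have two ways to break its cycle.
\begin{itemize}
\item \emph{At cost at most $\delta(f)$.} A new arc enters $u$, so we paid for $\mathrm{in}(u)$ in Stage~2. We delete $f$ and recover this payment. If $\mathrm{in}(u)$ is missing or was deleted in Stage~1, nothing more is needed. Otherwise we put it back, as in a P\'osa rotation. Its tail lies in $T$ and is not active, so it is now the sink, and an end, of a chain within $T$. We are thus joining two chains within $T$ end to end. Distinct cycles use distinct sinks, hence distinct chains.
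\item \emph{At cost $\mu(f)$, if the segment has at least two arcs.} Delete the lighter of $f$ and $f^+$.
\end{itemize}
A cycle with at least two segments, two of which start with $f_1$ and $f_2$, can be broken at cost at most $(\delta(f_1)+\delta(f_2))/2$. Now consider a cycle with a single segment, which starts with $f$. The ends of the segment are linked by new arcs, so they lie in one class. Its last item is active and its first item is not. By (b), it has at least two arcs. This cycle can thus be broken at cost at most $(\delta(f)+\mu(f))/2$.

An arc $(u,u')$ starts a segment in at most one move, namely the one in which $\varphi^{-1}(u)$ is active. By \eqref{eq-telescope}, Stage~3 costs at most $\frac12\omega(Z^\alpha\setminus M)$ over all moves.

Each move now yields disjoint chains with at most one item of $H$ each. Adding up the three stages and the two labels gives \eqref{eq-repair}. By (c), a move changes at most $(\kappa+2\kappa^2)+4\kappa^2+2\kappa^2\le9\kappa^2$ edges of each label.
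\end{proof}

The algorithm does not know $O$, so it considers all moves of bounded size. A \emph{state} is a triple $(S,U,Z)$, where $U\subseteq V$, $S$ is a consistent set on $V\setminus U$ stored with a layout, and $Z$ is a reserve on $U$. Its \emph{successors} are the states $(S\cup F,\,U\setminus K,\,Z')$ in which $K\subseteq U$ has at most $\kappa$ items, $F$ is a consistent set on $K$, and $Z'$ differs from $Z$ in at most $18\kappa^2$ edges. Every state is one of its own successors. We set
\[
\varepsilon=10^{-4},\qquad h=\frac1{8n},\qquad N=3n,\qquad x=1-2h,\qquad y=1-\tfrac72h.
\]
For $0\le j\le N$, let $\omega_j(e)=x^{N-j}d(e)$ if $e\in M$, and $\omega_j(e)=y^{N-j}d(e)$ otherwise. The \emph{potential} of a state at time $j$ is $\Phi_j=d(S)+\omega_j(Z)$. Instances with $n<4\kappa+8\kappa/\varepsilon$ have bounded size and are solved by enumeration. The others are handled as follows.

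\medskip\hrule\medskip
\noindent\textbf{Algorithm 1.} Packing and repair for Max2STSP.
\begin{enumerate}
\item[1.] For every frame, compute $M$ and $(V^A,V^B)$. Run Step~2 with this partition, and again with its two parts exchanged.
\item[2.] Let $\pi_0$ be the distribution concentrated on $(\emptyset,V,M)$. For $j=0,\dots,N-1$, let $\pi_{j+1}$ be a basic optimum solution of the following linear program. Its unknown is a probability distribution $\pi$ on the successors of the states in the support of $\pi_j$:
\[
\text{maximize }\mathbb E_\pi[\Phi_{j+1}]\quad\text{subject to}\quad
\Pr\nolimits_\pi[u,v\in U]\ge x^{j+1}\ \text{ for all distinct }u,v\in V.
\]
\item[3.] Among all runs and all states in the support of $\pi_N$, keep a frame and a state that maximize $g+d(S\cup Z)$.
\item[4.] Apply Proposition~\ref{prop-pieces} to $S\cup Z$. Then isolate the $4\kappa$ items of $V$ of least incident weight. Insert layouts of the resulting components between $L^-$ and $L^+$, one after another, with these $4\kappa$ items last. Always put the larger stack of the component on the currently smaller stack, counting the items of the frame.
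\end{enumerate}
\hrule\medskip

\begin{claim}\label{claim-algo}
\begin{enumerate}
\item Algorithm 1 is deterministic and runs in polynomial time.
\item It returns a solution whose stacks contain at most $\lceil n/2\rceil$ items each.
\item This solution has value at least $\frac{17}{30}OPT$, where $OPT$ refers to unlimited capacities.
\end{enumerate}
\end{claim}
\begin{proof}
\textbf{Claim (i).} As $\kappa$ is a constant, there are polynomially many frames, and the successors of a state can be listed in polynomial time. Each linear program is feasible, since $\pi_j$ satisfies its constraints. Its coefficients have polynomial size, and do not depend on the probabilities in $\pi_j$. Apart from nonnegativity, it has at most $\binom n2+1$ constraints. So every $\pi_j$ is supported on at most that many states.

\medskip\noindent\textbf{Claim (ii).} The sets $S$ and $Z$ are consistent and lie on disjoint sets of items. By Property~\ref{pty-basic}, $S\cup Z$ is consistent and Step~4 builds a layout of $[n]$. The sizes of the two stacks initially differ by at most $4\kappa$. Inserting a component preserves this bound, and the last $4\kappa$ single items reduce the difference to at most $1$.

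\medskip\noindent\textbf{Claim (iii).} Take the frame and the set $O$ of Proposition~\ref{prop-frame}. Each $O^\alpha$ is the union of two matchings, so $d(M)\ge d(O)/2$. Exchanging $V^A$ and $V^B$ replaces $O'$ by $O\setminus O'$. We consider a run in which $d(O')\ge d(O)/2$.

We first build a feasible solution of the program that defines $\pi_{j+1}$. Draw $(S,U,Z)$ from $\pi_j$ and apply Proposition~\ref{prop-repair} with $\omega=\omega_{j+1}$. For each class $K$, go to $(S\cup O[K],\,U\setminus K,\,Z_K)$ with probability $h$, and to $(S,U,Z'_K)$ with probability $h$. These probabilities add up to at most $2nh<1$, and otherwise we keep the state. Two given items of $U$ lie in at most two classes, so they both stay with probability at least $x$. The resulting distribution is therefore feasible.

Given the drawn state, \eqref{eq-repair} shows that the expected value of $\Phi_{j+1}$ is at least
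\begin{align*}
&d(S)+h\,d(O[U])+x\,\omega_{j+1}(Z\cap M)+y\,\omega_{j+1}(Z\setminus M)+h\,\omega_{j+1}(O'[U])\\
&\qquad\ge\ \Phi_j(S,U,Z)+h\,d(O[U])+h\,y^{N-1-j}d(O'[U]),
\end{align*}
where we used $y\le x$. Under $\pi_j$, every edge of $O$ has both ends in $U$ with probability at least $x^j$. Since $\pi_{j+1}$ is optimum,
\[
\mathbb E_{\pi_{j+1}}[\Phi_{j+1}]\ \ge\ \mathbb E_{\pi_j}[\Phi_j]+h\,x^j\left(1+\tfrac12y^{N-1-j}\right)d(O).
\]
The initial potential is $x^Nd(M)$, and $\Phi_N=d(S\cup Z)$. Summing over $j$, with $1-x=2h$ and $x-y=\frac32h$, we get
\begin{equation}\label{eq-sum}
\mathbb E_{\pi_N}[d(S\cup Z)]\ \ge\ \left(\frac{x^N}2+\frac{1-x^N}2+\frac{x^N-y^N}3\right)d(O)
=\left(\frac12+\frac{x^N-y^N}3\right)d(O).
\end{equation}

The number $q=x^N=(1-\frac1{4n})^{3n}$ increases with $n$ from $27/64$ towards $e^{-3/4}<1/2$. Bernoulli's inequality gives $y\le x^{7/4}$, so $x^N-y^N\ge q-q^{7/4}$. This function of $q$ is concave, and exceeds $0.201$ at both $27/64$ and $1/2$. Hence some final state satisfies $d(S\cup Z)\ge0.567\,d(O)$. As $0.567<2/3$, Proposition~\ref{prop-frame} shows that the maximum in Step~3 is at least $0.567(1-\varepsilon)OPT$.

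In Step~4, we lose at most a fraction $\varepsilon$ of the weight of $S\cup Z$, and then at most a fraction $8\kappa/|V|\le\varepsilon$ of what remains. The returned value is thus at least $0.567(1-\varepsilon)^3OPT\ge\frac{17}{30}OPT$.
\end{proof}

\begin{thm}\label{thm-main}
For symmetric distances, Min2STSP12, Max2STSP12 and Max2STSP admit deterministic polynomial-time approximations with standard ratios $43/30$, $47/60$ and $17/30$, respectively. This holds for unlimited stacks, and for any common stack capacity of at least $\lceil n/2\rceil$.
\end{thm}
\begin{proof}
Capacities cannot improve the optimum, so Claim~\ref{claim-algo} settles Max2STSP. Let $\rho=17/30$, and let $m=2(n+1)$ be the number of edges in the two tours. For Max2STSP12, run the algorithm on the distances $d^\alpha-1$. For Min2STSP12, run it on $2-d^\alpha$. In both cases the new instance has a maximum value $t\le m$, and the respective ratios are bounded by
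\[
\frac{m+\rho t}{m+t}\ge\frac{1+\rho}2=\frac{47}{60},\qquad
\frac{2m-\rho t}{2m-t}\le2-\rho=\frac{43}{30}.\qedhere
\]
\end{proof}

Without the reserve, the method does not need symmetry.

\begin{thm}\label{thm-asym}
For every fixed $\varepsilon\in(0,1/2)$, asymmetric Max2STSP with unlimited capacities admits a deterministic polynomial-time approximation with standard ratio $1/2-\varepsilon$.
\end{thm}
\begin{proof}
Reverse $d^B$, since the delivery tour is read backwards, and treat edges as ordered pairs. Property~\ref{pty-basic} and Proposition~\ref{prop-pieces} are unchanged. The first two frames in the proof of Proposition~\ref{prop-frame} give $2g+d(O)\ge(1-\varepsilon)OPT$.

For every frame, run Step~2 with $M$ and all reserves empty, and with $N=\lceil4n\ln(1/\varepsilon)\rceil$, so that $x^N\le\varepsilon$. Return $L^-LL^+$, where $L$ realizes the set $S$ kept in Step~3. As in the proof of Claim~\ref{claim-algo}, removing each class with probability $h$ is feasible, and adds at least $hx^jd(O)$ to the expectation of $d(S)$ at time $j$. Thus $\mathbb E_{\pi_N}[d(S)]\ge\frac12(1-x^N)d(O)$. The returned value is at least $\frac12(1-\varepsilon)^2OPT\ge(\frac12-\varepsilon)OPT$.
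\end{proof}

\section{Conclusion}

The ratios of the matching heuristic are not the approximation thresholds of the symmetric 2STSP. We do not claim that ours are tight, and two questions remain. Can $1/2$ be exceeded by an algorithm of low polynomial complexity? Can it be exceeded with three or more stacks, where the planarity argument no longer applies?

\end{document}
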